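# Optimal Local Likelihood Bounds for Discrete Models and Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$th-order composite likelihood of Yasuda, Kataoka, Waizumi and Tanaka is consistent, bounds the log-likelihood from above, and evaluates the model only within Hamming distance $k$ of each datum. We determine how tight any objective with these three properties can be in the worst case. For $n$ variables, their objective can miss the best bound available from the same evaluations by a factor of $\binom nk$. We prove that this factor is exactly optimal once the number of values per variable passes a threshold near $n$. For binary variables, as in restricted Boltzmann machines, the optimal factor for fixed $k$ is asymptotic to $\binom{n}{\lceil k/2\rceil}/\binom{k}{\lceil k/2\rceil}$. A new monotone hierarchy attains it at the same order of cost.

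## 1. Introduction

The normalizing constant makes maximum likelihood (ML) estimation intractable for most large discrete models. The pseudo-likelihood (PL) [3] and the composite likelihoods (CLs) [13] avoid it by using conditional probabilities. Yasuda et al. [17] averaged these over all blocks of $k$ variables. They showed that the result is an upper bound on the log-likelihood which decreases with $k$, and they applied it to restricted Boltzmann machines (RBMs).

Later work on this hierarchy has studied its statistical behavior. Li et al. [11] proved that the asymptotic variance decreases with $k$ when one block is drawn per datum. Cai and Shi [4] proved that block objectives can be exponentially insensitive to the weights of distant modes. Beyond block objectives, Dawid, Lauritzen and Parry [5] characterized proper local scoring rules, and Kanamori and Takenouchi [8] gave conditions for their consistency. To our knowledge, it has not been determined how tightly such a rule can bound the log-likelihood, or whether blocks are the best choice.

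We answer both questions for a worst-case measure that we call *distortion*. It is the factor by which an objective can miss the best bound computable from the same model evaluations. Section 2 treats $n$ variables with $q$ values each. For fixed $k$, the least possible distortion has order
$$n^{\lceil k/2\rceil}\min(n,q)^{\lfloor k/2\rfloor}.$$
If a prime power lies between $n$ and $q$, the CL of [17] is exactly optimal for every $k$. The lower bounds do not assume that the objective is smooth or built from conditional likelihoods. Section 3 finds the sharp constant for binary variables and shows that it persists for RBMs.

## 2. Local Bounds on the Log-Likelihood

Let $\Omega=\{1,\dots,n\}$ and $\mathcal X=\{0,\dots,q-1\}^n$, where $q\ge2$, and let $1\le k\le n-1$. We write $d$ for the Hamming distance and $B_k(x)$ for the ball of radius $k$ about $x$.

A model is a positive weight vector $p(x)=e^{-E(x)}$, and $p(A):=\sum_{y\in A}p(y)$. A real-valued loss $S(x,p)$ and a data distribution $Q$ define the objective
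$$\mathcal L_S:=-\sum_x Q(x)S(x,p).$$
The loss $\ln(p(\mathcal X)/p(x))$ gives the log-likelihood $\mathcal L_{\rm ML}$. We call $S$ a *$k$th-order bound* if it has the following three properties.

- **(L) Locality.** $S(x,p)$ depends only on $x$ and the ratios $p(y)/p(x)$ for $y\in B_k(x)$.
- **(P) Propriety.** $\sum_xp(x)S(x,p)\le\sum_xp(x)S(x,p')$ for all $p,p'$.
- **(U) Upper bound.** $S(x,p)\le\ln(p(\mathcal X)/p(x))$ for all $x,p$.

Property (P) is the population form of consistency: the true model maximizes the expected objective. Property (U) says that $\mathcal L_S\ge\mathcal L_{\rm ML}$ for all data and models.

Letting the weights outside $B_k(x)$ tend to zero, we see that (L) and (U) imply
$$S(x,p)\le \ell_k(x,p):=\ln\frac{p(B_k(x))}{p(x)}.$$
The loss $\ell_k$ itself satisfies (L) and (U), so it is the best choice if consistency is ignored. It tends to the exact negative log-likelihood as the mass outside the ball vanishes.

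The *distortion* $\Gamma(S)$ is the least $\Gamma\ge1$ such that
$$\ell_k(x,p)\le\Gamma\, S(x,p)\quad\text{for all }x,p. \tag{1}$$
It is infinite if no such $\Gamma$ exists. Let $\Gamma_k^*$ be the infimum of $\Gamma(S)$ over all $k$th-order bounds.

### 2.1. Systematic Choice of Soft Blocks

Let $a,b\ge0$ be integers with $a+2b=k$. For $c\subseteq\Omega$ with $|c|=a$ and a configuration $z$ on $\bar c=\Omega\setminus c$, define the *soft block* of type $(a,b)$ with center $z$ by
$$C_{c,z}:=\{y\in\mathcal X\mid d(y_{\bar c},z)\le b\}.$$
We count soft blocks by their indices $(c,z)$. Each state lies in $T:=\binom na V(n-a,b)$ of them, where $V(m,b):=\sum_{j\le b}\binom mj(q-1)^j$. Define
$$S_{a,b}(x,p):=\frac1T\sum_{C\ni x}\ln\frac{p(C)}{p(x)}. \tag{2}$$
The $k$th-order CL of [17] is the case $(a,b)=(k,0)$.

These sets are familiar from the diameter theorems of Kleitman [9] and of Ahlswede and Khachatrian [2]. Conditioning on a random ball is the idea behind the Hamming ball sampler [16]. Likelihood components conditioned on general events appear in [12].

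**Proposition 1.** *The loss $S_{a,b}$ is a $k$th-order bound, with equality in (P) only when $p'\propto p$. Its distortion is*
$$\Gamma(S_{a,b})=\frac{T}{\binom ka\binom{2b}b}=\binom nk\frac{V(n-a,b)}{\binom{n-a}{b}\binom{n-k+b}{b}}. \tag{3}$$
*In particular, $\Gamma(S_{k,0})=\binom nk$.*

*Proof.* A soft block has diameter at most $k$, which gives (L), and (U) is immediate. Property (P) follows from
$$\sum_xp(x)\big[S_{a,b}(x,p')-S_{a,b}(x,p)\big]=\frac1T\sum_Cp(C)\,\mathrm{KL}\big(p(\cdot\mid C)\,\|\,p'(\cdot\mid C)\big).$$

Fix $x$, and let $\pi(y)$ be the fraction of the soft blocks through $x$ that contain $y$. Suppose $d(x,y)=k$. A common soft block must have $c$ inside the set where $x$ and $y$ disagree, and its center must be a midpoint of $x_{\bar c}$ and $y_{\bar c}$. Hence $\pi(y)=\gamma:=\binom ka\binom{2b}b/T$.

Next, let $y$ be arbitrary, and obtain $y'$ by changing a coordinate $i$ at which $y_i=x_i$. We claim that $\pi(y')\le\pi(y)$. Fix $c$. If $i\in c$, the count of common centers is unchanged. Otherwise, measure distances on $\bar c$, and take a center $z$ within $b$ of $x$ and $y'$ but not of $y$. Then $z_i=y_i'$ and $d(z,y')=b$. Resetting $z_i$ to $x_i$ gives a center within $b$ of $x$ and $y$ but not of $y'$. This map is injective, which proves the claim.

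Thus $\pi\ge\gamma$ on $B_k(x)$. In particular, adjacent states share a soft block, so equality in (P) forces $p'\propto p$.

Put $r(A):=p(A\setminus\{x\})/p(x)$. For $C\ni x$, concavity gives
$$\ln(1+r(C))\ge\frac{r(C)}{r(B_k(x))}\,\ell_k(x,p).$$
Averaging over $C$ yields $S_{a,b}\ge\gamma\ell_k$. Sending one weight at distance $k$ to infinity shows that $\gamma$ cannot be increased. The second form of (3) follows by rearranging factorials. ∎

Define $\tilde S_k:=S_{k\bmod 2,\,\lfloor k/2\rfloor}$. The first member of this family is the PL. The family retains the monotonicity proved for ordinary blocks in [17].

**Proposition 2.** *For all data and models,*
$$\mathcal L_{\tilde S_1}\ge\mathcal L_{\tilde S_2}\ge\dots\ge\mathcal L_{\tilde S_{n-1}}\ge\mathcal L_{\rm ML}.$$

*Proof.* Fix $x$ and $b'\in\{b,b+1\}$. We couple uniformly random soft blocks $C,C'$ through $x$, of types $(1,b)$ and $(0,b')$. The distances $J,J'$ from $x$ to their centers satisfy
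$$\Pr(J=j)\propto\tbinom{n-1}j(q-1)^j\quad(j\le b),\qquad \Pr(J'=j)\propto\tbinom nj(q-1)^j\quad(j\le b').$$
The ratio $\Pr(J'=j)/\Pr(J=j)$ is proportional to $n/(n-j)$, and $\Pr(J+1=j)/\Pr(J'=j)$ is proportional to $j$, except that either may be infinite at $j=b+1$. Both ratios are nondecreasing, so the quantile coupling satisfies $J\le J'\le J+1$.

Independently, choose a uniform ordering $i_1,\dots,i_n$ of $\Omega$ and a uniform state $y$ that differs from $x$ in every coordinate. Let $z^{(j)}$ equal $y$ on $i_1,\dots,i_j$ and $x$ elsewhere. Let $C$ have $c=\{i_{J+1}\}$ and center $z^{(J)}_{\bar c}$, and let $C'=B_{b'}(z^{(J')})$.

Both sets have the required laws, and their centers agree on $\bar c$. Therefore $C'\subseteq C$ if $b'=b$, and $C\subseteq C'$ if $b'=b+1$. By (2), $S_{0,b}\le S_{1,b}\le S_{0,b+1}$. The last inequality of the proposition is (U). ∎

### 2.2. A Lower Bound for Every Consistent Objective

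Propriety prevents two states that are far from each other from interacting in the loss, even when both are close to the datum. For differentiable rules this fact is due to [5, Section 5]. We derive it without regularity assumptions and combine it with the polynomial method of Nisan and Szegedy [14].

We use Markov's inequality in the following form: a polynomial $f$ of degree at most $\omega$ that maps $[0,1]$ into $[0,L]$ satisfies $|f'(0)|\le\omega^2L$.

**Proposition 3.** *Let $y_1,\dots,y_N\in B_k(x)\setminus\{x\}$, with repetitions allowed. Let $\omega$ be the largest size of an index set $I$ such that $d(y_i,y_j)\le k$ for all $i,j\in I$. Then*
$$\Gamma_k^*\ge N/\omega^2.$$
*In particular, $\Gamma_k^*\ge N$ if all pairwise distances exceed $k$.*

*Proof.* Let $S$ be a $k$th-order bound of finite distortion $\Gamma$. By (1), $S\ge0$. Put $F(p):=\sum_yp(y)S(y,p)$, and let $e_y$ be the indicator vector of $y$. Applying (P) in both directions gives, for $0\le u<v$,
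$$(v-u)S(y,p+ve_y)\le F(p+ve_y)-F(p+ue_y)\le(v-u)S(y,p+ue_y).$$
Hence $u\mapsto S(y,p+ue_y)$ is monotone, and Riemann sums give
$$F(p+ve_y)-F(p)=\int_0^vS(y,p+ue_y)\,du. \tag{4}$$

For $\delta,r>0$ and $I\subseteq\{1,\dots,N\}$, set $p_I:=\delta\mathbf 1+r\sum_{j\in I}e_{y_j}$ and
$$\Phi(I):=F(p_I+e_x)-F(p_I)=\int_0^1S(x,p_I+ue_x)\,du.$$
Suppose $d(y_i,y_j)>k$. By (4) and (L), the change in $F$ caused by adding $re_{y_i}$ does not depend on the weight of $y_j$. Thus, for $i,j\notin I$,
$$\Phi(I\cup\{i,j\})-\Phi(I\cup\{i\})-\Phi(I\cup\{j\})+\Phi(I)=0.$$
Write $\Phi$ as a multilinear polynomial in the indicator vector of $I$. No monomial contains both $i$ and $j$, so the degree is at most $\omega$.

Define
$$g(s):=\int_0^1\ln(1+s/u)\,du=(1+s)\ln(1+s)-s\ln s,$$
with $g(0)=0$. Below, $o(1)$ refers to $\delta\to0$ with everything else fixed. By (U) and dominated convergence,
$$0\le\Phi(I)\le\int_0^1\ln\frac{q^n\delta+u+r|I|}{\delta+u}\,du=g(r|I|)+o(1).$$

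Let $f(\tau)$ be the mean of $\Phi(I)$ when each index enters $I$ independently with probability $\tau$. This is a polynomial of degree at most $\omega$, and $f'(0)=\sum_j[\Phi(\{j\})-\Phi(\emptyset)]$. Since $\Phi(\emptyset)=o(1)$, Markov's inequality gives
$$\min_j\Phi(\{j\})\le\frac{\omega^2}{N}\,g(rN)+o(1). \tag{5}$$
On the other hand, (1) gives, for every $j$,
$$\Gamma\,\Phi(\{j\})\ge\int_0^1\ln\Big(1+\frac r{\delta+u}\Big)du=g(r)-o(1).$$
Letting $\delta\to0$, we obtain $\Gamma\ge Ng(r)/(\omega^2g(rN))$. As $r\to\infty$ we have $g(r)=\ln r+O(1)$, and the claim follows. ∎

The same loss of tightness occurs for data drawn from the model itself. Take $j$ attaining (5), let $p=p_{\{j\}}+e_x$, and let $Q=p/p(\mathcal X)$. By (U), $F(p_{\{j\}})=o(1)$. Also $-p(\mathcal X)\mathcal L_{\rm ML}\to g(r)$. Therefore
$$\frac{\mathcal L_S}{\mathcal L_{\rm ML}}\le\frac{\omega^2g(rN)}{Ng(r)}+o(1).$$
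For large $r$ the main term approaches $\omega^2/N$. For $r=1$ the model is essentially a fair coin between $x$ and $y_j$, and the main term is still $O(\omega^2\ln(N+1)/N)$.

### 2.3. Dependence on the Number of Values

Propositions 1 and 3 match, up to factors depending only on $k$, for all $n$ and $q$.

**Proposition 4.** *Let*
$$U:=\binom nk\min_{0\le b\le k/2}\frac{(q-1)^b}{\binom{n-k+b}b}.$$
*Then $3^{-k}U\le\Gamma_k^*\le(k/2+1)U$. Consequently, with constants depending only on $k$,*
$$\Gamma_k^*=\Theta\big(n^{\lceil k/2\rceil}\min(n,q)^{\lfloor k/2\rfloor}\big).$$

*Proof.* Since $2b\le n-a$, we have $V(n-a,b)\le(b+1)\binom{n-a}b(q-1)^b$. Thus (3) gives
$$\Gamma(S_{a,b})\le(b+1)\binom nk\frac{(q-1)^b}{\binom{n-k+b}b}, \tag{6}$$
which proves the upper bound.

For the lower bound we use the Gilbert–Varshamov argument on the $\binom nk(q-1)^k$ states at distance $k$ from $x$. Let two such states $y,y'$ differ from $x$ on the sets $D,D'$, and put $j=|D\setminus D'|$. If $d(y,y')\le k$, then $j\le k/2$ and the two states agree on at least $j$ coordinates of $D\cap D'$. For a given $y$, the number of such $y'$, including $y$, is at most
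$$\sum_{j\le k/2}\binom kj\binom{k-j}j\binom{n-k}j(q-1)^{k-j}\le3^k\max_{j\le k/2}\binom{n-k+j}j(q-1)^{k-j}.$$
Greedy selection therefore finds at least $3^{-k}U$ states with pairwise distances greater than $k$, and Proposition 3 applies.

The last statement follows from $\binom{n-k+b}b=\Theta(n^b)$. ∎

For large $q$ the answer is exact at every order.

**Proposition 5.** *If some prime power $q'$ satisfies $n\le q'\le q$, then*
$$\Gamma_k^*=\Gamma(S_{k,0})=\binom nk\qquad\text{for all }1\le k\le n-1.$$
*If instead $k\ge2$ and $q\le n-k+1$, then $\Gamma_k^*<\binom nk$.*

*Proof.* We use a standard family of Reed–Solomon codewords (compare [7]). Identify $q'$ of the values with the field $\mathbb F_{q'}$, choose distinct elements $\xi_1,\dots,\xi_n$, and take $x=0$. For each $k$-element set $c\subseteq\Omega$, define
$$y^{(c)}_i:=\prod_{j\notin c}(\xi_i-\xi_j).$$
This vector is nonzero exactly on $c$, so it lies at distance $k$ from $x$. Distinct monic polynomials of degree $n-k$ agree at no more than $n-k-1$ points. Hence these $\binom nk$ vectors have pairwise distances at least $k+1$. Propositions 1 and 3 give the equality.

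For the second statement put $m=n-k+2$, so that $q-1\le m-2$. By (3),
$$\Gamma(S_{k-2,1})=\binom nk\frac{1+m(q-1)}{m(m-1)}\le\binom nk\frac{m-1}m. \qquad ∎$$

By the prime number theorem, there is a prime between $n$ and $(1+o(1))n$. Thus, for $2\le k=o(n)$, the choice of blocks in [17] becomes optimal at $q=(1+o(1))n$.

## 3. Application to Restricted Boltzmann Machines

We now take $q=2$ and write the two values as $\pm1$. An RBM with hidden units $H$ has visible energy
$$E(x)=-\sum_{i\in\Omega}\alpha_ix_i-\sum_{j\in H}\ln\cosh\Big(\beta_j+\sum_{i\in\Omega}w_{i,j}x_i\Big).$$
For any parameter $\theta$, the gradient of the new objective is
$$\frac{\partial\mathcal L_{\tilde S_k}}{\partial\theta}=\sum_xQ(x)\bigg[\frac1T\sum_{C\ni x}\sum_{y\in C}\frac{p(y)}{p(C)}\frac{\partial E(y)}{\partial\theta}-\frac{\partial E(x)}{\partial\theta}\bigg].$$
For fixed $k$, the inner double sum has $\binom na2^aV(n-a,b)^2=O(n^k)$ terms. Each $y$ differs from $x$ in at most $k$ coordinates. The cost for $M$ data is therefore $O(n^kM|H|)$, as in [17].

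We use Rödl's packing theorem [15]. For fixed $1\le t\le k$ and $n\to\infty$, there is a family of $(1-o(1))\binom nt/\binom kt$ subsets of $\Omega$ of size $k$ such that no $t$-element set lies in two of them.

**Proposition 6.** *Fix $k$ and put $t=\lceil k/2\rceil$. As $n\to\infty$,*
$$\Gamma_k^*\sim\Gamma(\tilde S_k)\sim\binom nt\Big/\binom kt.$$
*Moreover, suppose that $S$ satisfies (L) and is continuous in $p$. The lower bound on $\Gamma$ still holds when (P), (U) and (1) are required only for RBMs with a given number $|H|\ge\binom nt/\binom kt+1$ of hidden units.*

*Proof.* For $k=2b$, equation (3) gives $\Gamma(\tilde S_k)=V(n,b)/\binom kb$. For $k=2b+1$, it gives $nV(n-1,b)/\big(k\binom{k-1}b\big)$. Both are asymptotic to $\binom nt/\binom kt$.

Obtain $y_1,\dots,y_N$ by flipping $x$ on the sets of a Rödl packing. Two of these sets share at most $t-1$ elements. The corresponding states are thus at distance at least $2(k-t+1)>k$, and Proposition 3 gives the matching lower bound.

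For the last statement, observe that the proof of Proposition 3 uses (P), (U) and (1) only on vectors of the form
$$\delta\mathbf 1+v_0e_x+\sum_{j=1}^Nv_je_{y_j},\qquad v_j\ge0.$$
Up to scale, each is a limit of RBMs with $N+1\le|H|$ hidden units, by the usual construction [10]. To add mass $v>0$ at a state $y$, use one hidden unit with weight vector $\lambda y$ and bias $\frac12\ln(v/\delta)-\lambda n$, and add $\lambda y$ to the visible biases. Up to a constant, this multiplies the weight of each state $z$ by
$$1+(v/\delta)e^{-4\lambda d(z,y)}.$$
Give unused hidden units zero weights, and let $\lambda\to\infty$. By continuity, (P), (U) and (1) pass to the limit. ∎

The same construction shows that the distortion $\binom nk$ of the ordinary CL is approached with a single hidden unit. Soft blocks thus reduce the distortion by a factor of order $n^{\lfloor k/2\rfloor}$. For $k=1$, Propositions 1 and 3 give $\Gamma_1^*=n$, so the PL is exactly optimal.

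When $k$ grows, Proposition 4 leaves a gap exponential in $k$. Using Proposition 3 with $\omega>1$ reduces the gap to a polynomial in $n$ for all $k\le\sqrt n$. Let $h$ denote the binary entropy in nats.

**Proposition 7.** *Let $2\le k\le n/2$ and $b=\lfloor k/2\rfloor$, and define $\rho\le1/2$ by $\rho(1-\rho)=b/n$. Then*
$$\Gamma_k^*\ge\frac1{8n^2}\binom nke^{-nh(\rho)}.$$
*If also $k\le\sqrt n$, then $\Gamma(\tilde S_k)=O(n^4)\,\Gamma_k^*$, with an absolute implied constant.*

*Proof.* Put $R=\binom nke^{-nh(\rho)}$. Since $\Gamma_k^*\ge1$, we may assume $R\ge1$ for the first claim. Draw $N=\lfloor R\rfloor$ independent uniform states at distance $k$ from $x$. Their pairwise distances are even, so a distance of at most $k$ is at most $2b$.

We count the $s$-tuples of states with all pairwise distances at most $2b$, using an entropy estimate of the kind in [1]. Let $u_i$ be the fraction of the tuple with value $+1$ at coordinate $i$. Summing distances over ordered pairs gives $\sum_iu_i(1-u_i)\le b$.

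The entropy $h(u)$ is an increasing concave function of $v=u(1-u)$. Indeed, $dh/dv=2\operatorname{artanh}(\sigma)/\sigma$ with $\sigma=\sqrt{1-4v}$, and this is positive and decreasing in $v$. Hence $\sum_ih(u_i)\le nh(\rho)$.

There are at most $(s+1)^n$ vectors $(u_i)$. Each arises from at most $\prod_i\binom s{su_i}\le e^{snh(\rho)}$ tuples. Take $s=2n$. The expected number of $s$-element index sets in the sample with all distances at most $k$ is at most
$$\binom Ns(s+1)^nR^{-s}\le\frac{(2n+1)^n}{(2n)!}<1,$$
because $n\ge4$. Some sample therefore has $\omega<2n$. Since $N\ge R/2$, Proposition 3 proves the first claim.

Now let $k\le\sqrt n$. From $\rho\le2b/n$ we get $n\rho=b+n\rho^2\le b+1\le n/2$, and so $e^{nh(\rho)}\le(n+1)\binom n{b+1}$. By (6),
$$\frac{\Gamma(\tilde S_k)}{\Gamma_k^*}\le8n^3(n+1)\frac{\binom nb}{\binom{n-k+b}b}\le8n^3(n+1)\,e^{b(k-b)/(n-k)}.$$
The last exponent is at most $1/2$. ∎

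### 3.1. Numerical Comparison

Table 1 evaluates (3) for 100 binary variables. Its last column applies Proposition 3 to singletons, to a perfect matching, and to the Steiner systems $S(2,3,99)$ and $S(2,4,100)$. These exist because $S(2,3,v)$ exists for $v\equiv1,3\pmod 6$ and $S(2,4,v)$ exists for $v\equiv1,4\pmod{12}$ [6].

**Table 1.** Distortions for $n=100$ and $q=2$. Each row is measured against its own benchmark $\ell_k$.

| $k$ | CL of [17] | Soft blocks $\tilde S_k$ | Lower bound on $\Gamma_k^*$ |
|---|---:|---:|---:|
| 1 | 100 | 100 | 100 |
| 2 | 4,950 | 50.5 | 50 |
| 3 | 161,700 | 1,666.7 | 1,617 |
| 4 | 3,921,225 | 841.8 | 825 |

There is also a gain at bounded weights. Suppose $|\alpha_i|+\sum_j|w_{i,j}|\le W$ for all $i$, so that one flip changes the energy by at most $2W$. For fixed $k$ and $W$ and every datum,
$$S_{k,0}\le k(\ln2+2W),\qquad \tilde S_k\ge\lfloor k/2\rfloor\ln n-O(1),\qquad \ell_k\le k\ln n+O(1).$$
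For $k\ge2$, soft blocks thus capture a constant fraction of $\ell_k$ on these models, while ordinary blocks capture a vanishing fraction.

Soft blocks are not tighter on every model. For $k=2$, as the weight of one state adjacent to $x$ tends to infinity, $\tilde S_2/\ell_2\to2/(n+1)$ and $S_{2,0}/\ell_2\to2/n$.

## 4. Conclusion

We determined, for each fixed order, how much worst-case tightness a local bound on the log-likelihood must give up to be consistent. The hierarchy of Yasuda et al. cannot be improved in this sense when the number of values per variable is slightly larger than the number of variables. For binary models, soft blocks reduce the distortion to roughly its square root, keep the monotonicity and the order of cost, and attain the optimal leading constant.

These results concern the value of the objective and make no claim about the variance of its maximizer. For binary variables with $k$ proportional to $n$, the exponential rate of $\Gamma_k^*$ remains open.
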